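# A Class of Superlinearly Convergent Secant Algorithms without Linear Solves for Nonlinear Programming

Claude

*Autonomous unpublished manuscript*

We study two secant algorithms for equality constrained optimization that solve no linear system and never form the constraint Jacobian. Both take safeguarded BFGS steps on an augmented Lagrangian and use the first-order multiplier update. The penalty parameter tends to infinity with bounded ratios, and the BFGS matrix is never reset. Consider a KKT pair that satisfies the second-order sufficient condition, with locally Lipschitz second derivatives. Suppose that the iterates converge to it, or start close enough to it with a large penalty parameter, or have it as a limit point at which the Jacobian has full rank. Then a KKT residual $\varepsilon$ is reached after $o(\log(1/\varepsilon))$ evaluations in total, including all inner iterations and line searches. The count is $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ if the parameter grows at least polynomially. The first two cases need no constraint qualification, and nothing is assumed about the generated matrices. With one extra gradient per iteration and a slow polynomial growth of the parameter, every iteration eventually contains at most one step, while the primal-dual iterates converge $q$-superlinearly.

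## 1. Introduction

Our subject is the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t. } c(x)=0, \tag{1}$$

with $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ of class $C^2$. We write $A(x):=\nabla c(x)\in\mathbb R^{n\times m}$, $\mathcal L(x,\lambda):=f(x)+\lambda^Tc(x)$, and $h(x):=\frac12\|c(x)\|^2$.

Without constraints, the BFGS method converges superlinearly at the price of one gradient and $O(n^2)$ operations per step. Constrained secant methods, such as those of Fontecilla [1], also need a projection in each iteration. To reduce the cost on large problems, Wang and Cai [2] allow a residual in the system with the secant matrix $W$, and globalize the method by a filter on $(h,\mathcal L)$. Their multipliers, projections and normal steps still require exact solves with $A^TW^{-1}A$ or $A^TA$. Their local analysis assumes that $A$ has full rank and that the generated matrices are bounded, are uniformly positive definite on the null space of $A^T$, and satisfy the Dennis–Moré condition. We ask whether a superlinear rate survives when all of these solves and assumptions are removed.

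There are several ways to reduce the linear algebra. Inexact SQP and Newton methods [3, 4] solve the linear systems iteratively. Adjoint-based methods [5, 6] update an approximate Jacobian and are analyzed under full rank. BFGS can be applied to the exact augmented Lagrangian of [7], whose gradient contains second derivatives and whose theory also assumes full rank. Jin and Yu [8] give explicit superlinear rates for a BFGS-type method that uses only matrix-vector products in each iteration, for convex problems with linear constraints. For degenerate constraints there is the quasi-Newton stabilized SQP method of [9], which solves a subproblem containing the Jacobian at each step.

The Hestenes–Powell method of multipliers with a BFGS inner solver needs no linear solves. Its outer iterates converge superlinearly when the penalty parameter tends to infinity [10], and Fernández and Solodov [11] proved this under second-order sufficiency alone. These results do not count the work spent on the subproblems, which become arbitrarily ill conditioned. One inner step is known to suffice when that step is of Newton type [12], or when the Newton multiplier formula is used [13], but both devices bring back a linear system. Passing the secant matrix from one subproblem to the next is an old practice [14]. We know of no earlier proof that it makes the first-order multiplier method superlinearly convergent in terms of total work.

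We give such a proof. Let $\omega_k\uparrow\infty$ be the penalty parameters, with $\omega_{k+1}/\omega_k$ bounded. Assume second-order sufficiency, locally Lipschitz Hessians, and one of the three situations in the abstract, which are stated precisely in Theorem 2. Then the following hold for every positive definite initial matrix.

(i) The total number of evaluations needed to reach a KKT residual $\varepsilon$ is $o(\log(1/\varepsilon))$. If $\omega_k$ grows at least polynomially, it is $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ (Theorem 3). This is the order given by the explicit rates for unconstrained BFGS in [15, 16].

(ii) If $\omega_k=\omega_0(k+1)^a$ with $0<a<1/4$, the first $k$ iterations contain at most $k+o(k)$ trial steps, and the primal-dual iterates converge $q$-superlinearly (Theorems 2 and 3).

(iii) If $0<a<1/5$ and one extra gradient is evaluated per iteration, every late iteration contains at most one trial step. The inverse BFGS matrices then converge to the projected inverse Hessian (Theorem 4).

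The main tool is the trace and determinant function of Byrd and Nocedal [17], which we convert into a rate in the spirit of [15]. The new observation is that the limiting Hessians of the subproblems increase in the positive semidefinite order. Raising the penalty parameter to $\omega$ therefore adds at most $m\log\omega+O(1)$ to that function over the whole run, whereas each further iteration gains about $\log\omega$ digits.

Section 2 states the algorithms and Section 3 analyzes them. Section 4 shows by example that both the growth of $\omega_k$ and the retention of the matrix matter. Section 5 concludes.

## 2. Algorithms

Throughout, $\|\cdot\|$ is the Euclidean norm or its induced matrix norm, $e_1,\dots,e_n$ are the coordinate vectors, and $z_k:=(x_k,\lambda_k)$. We put

$$\phi_k(x):=\mathcal L(x,\lambda_k)+\omega_kh(x),\qquad \sigma_k:=\|\nabla_x\mathcal L(x_k,\lambda_k)\|+\|c(x_k)\|,\qquad t_k:=\min\{\sigma_k,1\}. \tag{2}$$

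Thus the merit function is a weighted sum of the two filter entries of [2]. The weights satisfy, for some $\tau>1$,

$$1\le\omega_k\le\omega_{k+1}\le\tau\omega_k,\qquad \omega_k\to\infty. \tag{3}$$

To *update $W$ at $x$ along $s$* in iteration $k$ means to compute $y:=\nabla\phi_k(x+s)-\nabla\phi_k(x)$ and, provided that $y^Ts\ge\kappa t_k\|s\|^2$, to replace $W$ by

$$W_+=W+\frac{yy^T}{y^Ts}-\frac{Wss^TW}{s^TWs}. \tag{4}$$

Otherwise the update is skipped, as in the cautious rule of Li and Fukushima [18]. Only the inverse matrix is stored, and it is updated by

$$W_+^{-1}=\Big(I-\frac{sy^T}{y^Ts}\Big)W^{-1}\Big(I-\frac{ys^T}{y^Ts}\Big)+\frac{ss^T}{y^Ts}.$$

The class has two members.

(i) ALG 1 updates the matrix only along the steps that it takes.

(ii) ALG 2 makes one further update per iteration, called the *probe*, along a coordinate vector. Like the methods of [1, 2], it spends one extra gradient per iteration. Updates along coordinate vectors are also used in [19].

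**Algorithm 1.**

1. Choose $x_0$, $\lambda_0$, a symmetric positive definite $W_0$, constants $\beta\in(0,1/2)$, $\varsigma\in(0,1)$ and $\eta,\kappa,\Delta,\Lambda>0$, and a sequence satisfying (3). Let $k:=0$.
2. If $\sigma_k=0$, stop. Otherwise let $x:=x_k$ and $W:=W_k$.
3. (ALG 2 only.) Update $W$ at $x$ along $t_ke_i$, where $i=1+(k\bmod n)$.
4. If $\|\nabla\phi_k(x)\|\le\eta t_k/\omega_k$, go to Step 7.
5. Let $d:=-W^{-1}\nabla\phi_k(x)$. Take the first $\alpha$ among $1,\varsigma,\varsigma^2,\dots$ such that
$$\|\alpha d\|\le\Delta\sqrt{\sigma_k}\quad\text{and}\quad\phi_k(x+\alpha d)\le\phi_k(x)+\beta\alpha\nabla\phi_k(x)^Td. \tag{5}$$
6. Update $W$ at $x$ along $\alpha d$, replace $x$ by $x+\alpha d$, and go to Step 4.
7. Let $x_{k+1}:=x$ and $W_{k+1}:=W$. Let $\lambda_{k+1}$ be the vector $\lambda_k+\omega_kc(x_{k+1})$, scaled back to length $\Lambda\omega_{k+1}^{1/4}$ if it is longer. Increase $k$ by one and go to Step 2.

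The values of $x$ during iteration $k$, including $x_k$ and $x_{k+1}$, are its *inner points*. Each value of $\alpha$ examined in Step 5 is a *trial step*, and an accepted trial step is a *step*. Let $E_k$ be the number of trial steps in iterations $0,\dots,k-1$.

The Jacobian enters only through products $A(x)v$. A trial step needs at most one evaluation of $f$ and $c$. A step or a probe needs one gradient of $\phi_k$, and each iteration needs at most two more products $A(x)v$. Hence the first $k$ iterations use $O(k+E_k)$ evaluations and products, and $O((n^2+m)(k+E_k))$ other arithmetic operations.

## 3. Convergence Analysis

For a symmetric positive definite $G$, let $\|v\|_G:=(v^TGv)^{1/2}$ and $\|v\|_G^*:=(v^TG^{-1}v)^{1/2}$. For positive definite $W$ and $y^Ts>0$, define

$$\psi_G(W):=\operatorname{tr}(G^{-1}W)-\log\det(G^{-1}W)-n\ \ge 0,\qquad \ell_G(s,y):=\frac{y^TG^{-1}y}{y^Ts}-1-\log\frac{y^Ts}{s^TGs}.$$

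Part (a) of the first lemma is the identity of [17].

**Lemma 1.** *(a) The update (4) satisfies*

$$\psi_G(W_+)=\psi_G(W)-\ell_G(s,Ws)+\ell_G(s,y). \tag{6}$$

*(b) If $G\preceq G'$, then $\psi_{G'}(W)\le\psi_G(W)+\log\det G'-\log\det G$.*

*(c) Let $q:=y^Ts/\|s\|_G^2$, $\theta:=\|y-Gs\|_G^*/\|s\|_G$ and $\ell:=\ell_G(s,y)$. Then*

$$\ell=(q-1-\log q)+\frac{\theta^2-(q-1)^2}{q}, \tag{7}$$

*and both terms are nonnegative. If $\theta\le1/2$, then $\ell\le2\theta^2$. If $\ell\le1$, then $\theta^2\le8\ell$.*

*Proof.* For (a), multiply (4) by $G^{-1}$, take traces, and use $\det W_+=\det W\cdot y^Ts/s^TWs$. Part (b) follows from $\operatorname{tr}(G'^{-1}W)\le\operatorname{tr}(G^{-1}W)$.

For (c), we may assume $G=I$ and $\|s\|=1$. Then $y=qs+v$ with $v\perp s$ and $\|v\|^2=\theta^2-(q-1)^2$, which gives (7). We have

$$\frac{(q-1)^2}{2\max\{q,1\}}\le q-1-\log q\le\frac{(q-1)^2}{q}.$$

The two bounds follow, since $\theta\le1/2$ implies $q\ge1/2$ and $\ell\le1$ implies $q\le4$. $\square$

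Global convergence follows from standard arguments [10, 18], which we include because of the step bound in (5).

**Theorem 1.** *An iteration of Algorithm 1 whose inner points are bounded has finitely many steps. This applies to all iterations if, for example, $f+\frac{\omega_0}{4}\|c\|^2$ is coercive.*

*If $x_k\to\bar x$ along a subsequence, then $A(\bar x)c(\bar x)=0$. If moreover $A(\bar x)$ has full column rank, then $\bar x$ is a KKT point, and along that subsequence $\lambda_k$ is eventually not scaled back and tends to the multiplier of $\bar x$.*

*Proof.* Suppose that iteration $k$ has infinitely many steps and bounded inner points. At these points $\|\nabla\phi_k\|>\eta t_k/\omega_k$. Also, $\nabla\phi_k$ is bounded and Lipschitz on a ball containing all points within $\Delta\sqrt{\sigma_k}$ of them. Hence $\ell_I(s,y)\le M$, for some constant $M$, at every update that is not skipped.

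If there are infinitely many such updates, then (6) and $\psi_I\ge0$ give $\ell_I(d,Wd)\le M+1$ infinitely often. Otherwise $W$ is eventually constant and $\ell_I(d,Wd)$ is bounded. In either case, (7) yields infinitely many steps along which $d^TWd/\|d\|^2$ is bounded away from zero and $\|Wd\|/\|d\|$ is bounded.

Since $Wd=-\nabla\phi_k$, along these steps $\|d\|$ is bounded and $-\nabla\phi_k^Td$ is bounded away from zero. Hence $\alpha$ is also bounded away from zero. Then (5) gives $\phi_k\to-\infty$ on a bounded set, which is impossible.

For the second part, Step 4 gives

$$\nabla f(x_k)+A(x_k)\big(\lambda_{k-1}+\omega_{k-1}c(x_k)\big)\to0. \tag{8}$$

Divide by $\omega_{k-1}$ and use $\lambda_{k-1}/\omega_{k-1}\to0$ to obtain $A(\bar x)c(\bar x)=0$. Under full rank, $c(\bar x)=0$, and (8) shows that the vector in parentheses converges along the subsequence to a multiplier of $\bar x$. Being bounded, it is eventually not scaled back. $\square$

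### 3.1. Assumptions L

L1. The second derivatives of $f$ and $c$ are Lipschitz continuous near $x^*$.

L2. The pair $z^*=(x^*,\lambda^*)$ satisfies $\nabla_x\mathcal L(x^*,\lambda^*)=0$ and $c(x^*)=0$.

L3. The matrix $W^*:=\nabla^2_{xx}\mathcal L(x^*,\lambda^*)$ is positive definite on the null space of $A_*^T$, where $A_*:=A(x^*)$.

The rank $r$ of $A_*$ is arbitrary. The set of multipliers of $x^*$ is $\mathcal M:=\lambda^*+\ker A_*$.

By L3 and Finsler's lemma, there is $\bar\omega\ge1$ such that $\bar G:=W^*+\bar\omega A_*A_*^T$ is positive definite. When $\omega_k\ge2\bar\omega$, put

$$G_k:=W^*+\omega_kA_*A_*^T=\bar G+(\omega_k-\bar\omega)A_*A_*^T,$$

and write $\|\cdot\|_k$ and $\|\cdot\|_k^*$ for the corresponding norms. Up to Theorem 2, $C$ denotes constants that depend only on the problem, $z^*$, and $\beta,\varsigma,\eta,\kappa,\Delta,\Lambda,\tau$. We have

$$C^{-1}\|v\|_k\le\|v\|+\sqrt{\omega_k}\,\|A_*^Tv\|\le C\|v\|_k, \tag{9}$$

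and hence, by duality,

$$\frac{\|v\|}{C\sqrt{\omega_k}}\le\|v\|_k^*\le C\|v\|,\qquad \|A_*u\|_k^*\le\frac{C\|u\|}{\sqrt{\omega_k}}. \tag{10}$$

### 3.2. Convergence of the Iterates

The outer rate obtained here is essentially that of [11]. We derive it because we also need to control every inner point, whatever the matrix $W$ may be.

**Lemma 2.** *Suppose Assumptions L hold. There is $\delta_1>0$ such that, if $\omega_k\ge2\bar\omega$ and $\|z_k-z^*\|+\sqrt{\omega_k}\,\sigma_k\le\delta_1$, then*

$$\|x_k-x^*\|+\operatorname{dist}(\lambda_k,\mathcal M)\le C\sigma_k, \tag{11}$$

*and every inner point $x$ of iteration $k$ satisfies*

$$\|x-x^*\|\le C\sqrt{\omega_k}\,\sigma_k,\qquad\|c(x)\|\le C\sigma_k. \tag{12}$$

*In particular, iteration $k$ is finite.*

*Proof.* Let $\hat\lambda$ be the point of $\mathcal M$ nearest to $\lambda_k$. Put $u:=\lambda_k-\hat\lambda\in(\ker A_*)^\perp$ and $v:=x_k-x^*$. Taylor expansion in $x$ gives

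$$\nabla_x\mathcal L(x_k,\lambda_k)=W^*v+A_*u+O(\delta_1\|v\|),\qquad c(x_k)=A_*^Tv+O(\delta_1\|v\|).$$

By L3, the map $(v,u)\mapsto(W^*v+A_*u,A_*^Tv)$ is injective on $\mathbb R^n\times(\ker A_*)^\perp$. This proves (11) for small $\delta_1$.

The function $\Phi:=\mathcal L(\cdot,\hat\lambda)+\bar\omega h-f(x^*)$ vanishes at $x^*$, together with its gradient. Since $\|\hat\lambda-\lambda^*\|\le\delta_1$, there are fixed $R,\mu>0$ such that $2\mu I\preceq\nabla^2\Phi\preceq CI$ on the ball $\|x-x^*\|\le R$ for all small $\delta_1$. Moreover,

$$\phi_k-f(x^*)=\Phi+u^Tc+\tfrac12(\omega_k-\bar\omega)\|c\|^2.$$

By (11), $\phi_k(x_k)-f(x^*)\le C\omega_k\sigma_k^2$. On the ball,

$$\phi_k(x)-f(x^*)\ge\mu\|x-x^*\|^2+\frac{\omega_k}{8}\|c(x)\|^2-\frac{2\|u\|^2}{\omega_k}.$$

So (12) holds at each point of the ball with $\phi_k(x)\le\phi_k(x_k)$. If an inner point satisfies (12), the next one lies within $C\delta_1+\Delta\sqrt{\delta_1}\le R$ of $x^*$ and has a smaller value of $\phi_k$. Induction proves (12), and Theorem 1 gives finiteness. $\square$

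**Lemma 3.** *Suppose Assumptions L hold. There are positive constants $\delta_2,\tilde\omega,C_1,C_2$ with the following property. Let $\omega_k\ge\tilde\omega$, $\sigma_k>0$ and $\|z_k-z^*\|+\omega_k\sigma_k\le\delta_2$. Put*

$$\rho_k:=C_1\sqrt{\omega_k}\,\sigma_k,\qquad \mathcal B_k:=\{x:\|x-x^*\|_k\le10\rho_k\},\qquad\xi_k:=C_2(\omega_k\sigma_k+\|\lambda_k-\lambda^*\|).$$

*(a) We have $\xi_k\le1/2$, the Euclidean diameter of $\mathcal B_k$ is at most $\Delta\sqrt{\sigma_k}$, and*

$$(1-\xi_k)G_k\preceq\nabla^2\phi_k(x)\preceq(1+\xi_k)G_k\qquad(x\in\mathcal B_k). \tag{13}$$

*(b) Let $\Gamma_k(x):=\phi_k(x)-\min_{\mathcal B_k}\phi_k$. Every inner point satisfies $\|x-x^*\|_k\le\rho_k$, $\|\nabla\phi_k(x)\|_k^*\le3\rho_k$, and*

$$\tfrac19\big(\|\nabla\phi_k(x)\|_k^*\big)^2\le\Gamma_k(x)\le\big(\|\nabla\phi_k(x)\|_k^*\big)^2. \tag{14}$$

*No update is skipped, and each update has $\|y-G_ks\|_k^*\le\xi_k\|s\|_k$.*

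*(c) We have $\|z_{k+1}-z_k\|\le C\sigma_k$ and $\sigma_{k+1}\le C\sigma_k/\omega_k$.*

*Proof.* Take $\delta_2\le\min\{\delta_1,1\}$ and $\tilde\omega\ge2\bar\omega$, so that Lemma 2 applies. Near $x^*$,

$$\|c(x)-A_*^T(x-x^*)\|\le C\|x-x^*\|^2. \tag{15}$$

By (12), (15) and $\omega_k\sigma_k\le1$, inner points satisfy $\|A_*^T(x-x^*)\|\le C\sigma_k$. Also $\nabla\phi_k(x^*)=A_*(\lambda_k-\hat\lambda)$, so (10) and (11) give

$$\|\nabla\phi_k(x^*)\|_k^*\le C\sigma_k/\sqrt{\omega_k}. \tag{16}$$

Using (9), fix $C_1$ so that $\rho_k$ bounds $\|x-x^*\|_k$ for all inner points, as well as $\|\nabla\phi_k(x^*)\|_k^*$ and all $\|t_ke_i\|_k$.

For $x\in\mathcal B_k$, (9) and (15) give $\|x-x^*\|\le C\sqrt{\omega_k}\,\sigma_k$ and $\|c(x)\|\le C\sigma_k$. In particular, the diameter of $\mathcal B_k$ is at most $C\sqrt{\delta_2}\sqrt{\sigma_k}$. Now

$$\nabla^2\phi_k(x)=\nabla^2_{xx}\mathcal L\big(x,\lambda_k+\omega_kc(x)\big)+\omega_kA(x)A(x)^T.$$

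The first term differs from $W^*$ by at most $C(\omega_k\sigma_k+\|\lambda_k-\lambda^*\|)$ in norm. For the second, $\sqrt{\omega_k}\,\|A(x)-A_*\|\le C\omega_k\sigma_k$, so (9) yields

$$\omega_k\big|\,\|A(x)^Tv\|^2-\|A_*^Tv\|^2\big|\le C\omega_k\sigma_k\|v\|_k^2.$$

This proves (13) for a suitable $C_2$, and (a) follows after reducing $\delta_2$.

By (13), inner points satisfy $\|\nabla\phi_k(x)\|_k^*\le\rho_k+\frac32\rho_k$. On $\mathcal B_k$,

$$\phi_k(x)\ge\phi_k(x^*)-\rho_k\|x-x^*\|_k+\tfrac14\|x-x^*\|_k^2.$$

Hence the minimizer $\hat x$ of $\phi_k$ on $\mathcal B_k$ is interior, and $\nabla\phi_k(\hat x)=0$. Strong convexity gives the upper bound in (14). The lower bound follows from $\Gamma_k(x)\ge\frac14\|x-\hat x\|_k^2$ and $\|\nabla\phi_k(x)\|_k^*\le\frac32\|x-\hat x\|_k$.

Every update uses a segment in $\mathcal B_k$. Thus $\|y-G_ks\|_k^*\le\xi_k\|s\|_k$, and $y^Ts\ge\frac12\|s\|_k^2\ge\kappa t_k\|s\|^2$ for small $\delta_2$. This proves (b).

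Finally, (13), (10), (16) and Step 4 give

$$\|x_{k+1}-x^*\|_k\le2\|\nabla\phi_k(x_{k+1})-\nabla\phi_k(x^*)\|_k^*\le C\sigma_k/\sqrt{\omega_k}.$$

By (9) and (15), $\|c(x_{k+1})\|\le C\sigma_k/\omega_k$. For large $\tilde\omega$ the new multiplier is therefore not scaled back. Thus $\|\lambda_{k+1}-\lambda_k\|\le C\sigma_k$ and $\nabla_x\mathcal L(x_{k+1},\lambda_{k+1})=\nabla\phi_k(x_{k+1})$. Together with (11) and Step 4, this proves (c). $\square$

**Theorem 2.** *Suppose Assumptions L hold. There are $\hat\delta,\hat\omega>0$, independent of $W_0$, for which the following is true. Suppose that Algorithm 1 does not stop in Step 2 and that one of these conditions holds:*

*(A) $z_k\to z^*$;*

*(B) $\omega_0\ge\hat\omega$ and $\|z_0-z^*\|+\omega_0\sigma_0\le\hat\delta$;*

*(C) $x^*$ is a limit point of $\{x_k\}$ and $A_*$ has full column rank.*

*Then $z_k$ converges to a pair $z^\infty=(x^*,\lambda^\infty)$ that satisfies Assumptions L, and for all large $k$,*

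$$\sigma_{k+1}\le\frac{C}{\omega_k}\sigma_k,\qquad\|z_{k+1}-z^\infty\|\le\frac{C}{\omega_k}\|z_k-z^\infty\|. \tag{17}$$

*Proof.* Suppose that the inequalities in (B) hold at some index $k_0$ in place of $0$. As long as Lemma 3 applies, part (c) gives, for large $\hat\omega$,

$$\omega_{k+1}\sigma_{k+1}\le C\tau\sigma_k\le\tfrac12\omega_k\sigma_k. \tag{18}$$

The total displacement of $z_k$ is then at most $2C\sigma_{k_0}$. For small $\hat\delta$, induction shows that Lemma 3 applies for all $k\ge k_0$.

So $z_k$ has a limit $z^\infty$ with $\|z_k-z^\infty\|\le2C\sigma_k$. By (11), $z^\infty\in\{x^*\}\times\mathcal M$, and L3 holds there because $z^\infty$ is close to $z^*$. Since also $\sigma_k\le C\|z_k-z^\infty\|$, we obtain (17).

It remains to find such an index in cases (A) and (C). Whenever $\lambda_{k+1}$ is not scaled back,

$$\omega_{k+1}\sigma_{k+1}\le\tau\big(\eta t_k+\|\lambda_{k+1}-\lambda_k\|\big). \tag{19}$$

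In case (A), the multipliers are bounded and hence eventually not scaled back. The right side of (19) tends to zero, as required.

In case (C), Theorem 1 gives a subsequence along which $z_k\to z^*$ and $\lambda_k$ is not scaled back. Along it, (19) at index $k-1$ and the bound $\|\lambda_{k-1}\|\le\Lambda\omega_k^{1/4}$ give $\sigma_k=O(\omega_k^{-3/4})$. Lemma 2 then shows that $x_{k+1}\to x^*$. By Theorem 1, $\lambda_{k+1}\to\lambda^*$ without scaling, and (19) gives $\omega_{k+1}\sigma_{k+1}\to0$ along the subsequence. $\square$

### 3.3. The Number of Evaluations

From now on the hypotheses of Theorem 2 are in force, and constants may depend on the run. We rename $z^\infty$ as $z^*$, and define $W^*$, $\bar\omega$, $G_k$ and $\xi_k$ with respect to this pair. Lemma 3 applies for all large $k$. Since $\|\lambda_k-\lambda^*\|\le C\sigma_k$, (18) gives

$$\xi_k=O(2^{-k}). \tag{20}$$

An update of $W$ along $s$ in iteration $k$ has *weight*

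$$w:=\ell_{G_k}(s,Ws)+\xi_k^2.$$

The weight of a step is that of its update. It controls both the cost of the line search and the progress made.

**Lemma 4.** *There is a constant $C_0$, depending only on $\beta$ and $\varsigma$, such that the following holds for large $k$. A step of weight $w$ from $x$ to $x_+$ is preceded by at most $C_0w$ rejected trial steps, and*

$$\Gamma_k(x_+)\le\min\{1,C_0w\}\,\Gamma_k(x). \tag{21}$$

*Proof.* Use coordinates in which $G_k=I$. Let $p:=\nabla\phi_k(x)=-Wd$, $q:=d^TWd/\|d\|^2$ and $\ell:=\ell_I(d,Wd)\le w$.

By Lemma 3, a trial step with $\|\alpha d\|\le2\|p\|$ ends in $\mathcal B_k$, and hence obeys the step bound in (5). By (13), it also passes the Armijo test if

$$\tfrac12(1+\xi_k)\alpha\le(1-\beta)q. \tag{22}$$

Choose $\ell_0\in(0,1/32]$ with $(1-\beta)(1-\sqrt{8\ell_0})>1/2$.

Suppose first that $\ell\le\ell_0$. Lemma 1(c) gives $\|p+d\|\le\sqrt{8\ell}\,\|d\|$. Hence $\|d\|\le2\|p\|$ and $q\ge1-\sqrt{8\ell_0}$, so $\alpha=1$ is accepted for large $k$. Furthermore,

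$$\|\nabla\phi_k(x+d)\|\le\|p+d\|+\xi_k\|d\|\le2(\sqrt{8\ell}+\xi_k)\|p\|.$$

By (14), $\Gamma_k(x_+)\le576\,w\,\Gamma_k(x)$. Since $\Gamma_k$ never increases, (21) holds.

Suppose next that $\ell>\ell_0$. Then (21) follows from monotonicity if $C_0\ge1/\ell_0$. Since $q\|d\|\le\|p\|$, every trial step with $\alpha\le q/2$ satisfies $\|\alpha d\|\le2\|p\|$ and (22). By (7), $\log(1/q)\le\ell+1$. The number of rejections is therefore at most

$$1+\frac{\ell+1+\log2}{\log(1/\varsigma)},$$

which is at most $C_0\ell$ for a suitable $C_0$. $\square$

Call a step *nonfinal* if another step follows it in the same iteration. Such a step ends at a point that fails the test in Step 4. By (10) and (14), $\Gamma_k\ge C^{-1}\sigma_k^2/\omega_k^3$ at that point. On the other hand, $\Gamma_k(x_k)\le9\rho_k^2=9C_1^2\omega_k\sigma_k^2$. Hence (21) gives a constant $\gamma\in(0,1]$ such that, for large $k$,

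$$\prod_{\text{nonfinal steps of iteration }k}\min\{1,C_0w\}\ \ge\ \gamma\,\omega_k^{-4}. \tag{23}$$

The next lemma bounds the total weight of the run. Let $T_k$ be the sum of the weights of all updates in iteration $k$, including the probe, and let $\Psi_k:=\psi_{G_k}(W_k)$.

**Lemma 5.** *There is an index $k_1$ such that, for all $k\ge k_1$,*

$$\Psi_{k+1}\le\Psi_k-\tfrac12T_k+r\log\frac{\omega_{k+1}-\bar\omega}{\omega_k-\bar\omega}+C2^{-k}. \tag{24}$$

*Consequently,*

$$\sum_{j=k_1}^{k-1}T_j\le2r\log\omega_k+C. \tag{25}$$

*Proof.* By Lemmas 3(b) and 1(c), every update has $\ell_{G_k}(s,y)\le2\xi_k^2$. If iteration $k$ makes $N_k$ updates, (6) gives

$$\psi_{G_k}(W_{k+1})\le\Psi_k-T_k+3N_k\xi_k^2.$$

By (23), at most $\log_2(\omega_k^4/\gamma)$ nonfinal steps have $C_0w\le1/2$. At most $2C_0T_k$ steps have $C_0w>1/2$. Adding the final step and the probe, and using $\log\omega_k=O(k)$, we find $N_k\le2C_0T_k+Ck$. By (20), for large $k$,

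$$3N_k\xi_k^2\le\tfrac12T_k+C2^{-k}.$$

We now change the metric from $G_k$ to $G_{k+1}\succeq G_k$. If $\nu_1,\dots,\nu_r>0$ are the nonzero eigenvalues of $\bar G^{-1}A_*A_*^T$, then

$$\frac{\det G_{k+1}}{\det G_k}=\prod_{i=1}^r\frac{1+(\omega_{k+1}-\bar\omega)\nu_i}{1+(\omega_k-\bar\omega)\nu_i}\le\Big(\frac{\omega_{k+1}-\bar\omega}{\omega_k-\bar\omega}\Big)^r.$$

Lemma 1(b) yields (24). Summing and using $\Psi_k\ge0$ proves (25). $\square$

We can now prove the main result.

**Theorem 3.** *Suppose the hypotheses of Theorem 2 hold for ALG 1 or ALG 2.*

*(a) As $k\to\infty$,*

$$E_k\le k+O(\omega_k^4\log\omega_k).$$

*In particular, $E_k\le k+o(k)$ if $\omega_k=\omega_0(k+1)^a$ with $0<a<1/4$.*

*(b) Let $k(\varepsilon)$ be the first index with $\sigma_k\le\varepsilon$, and let $D:=\log(1/\varepsilon)$. As $\varepsilon\to0$,*

$$k(\varepsilon)=o(D),\qquad E_{k(\varepsilon)}\le k(\varepsilon)+O(D/\log D).$$

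*If $\omega_k\ge k^a$ for some $a>0$ and all large $k$, then $k(\varepsilon)+E_{k(\varepsilon)}=O(D/\log D)$.*

*Proof.* Take $k_1$ so large that Lemmas 4 and 5 and (23) apply from $k_1$ on. Let $K$ be the number of nonfinal steps in iterations $k_1,\dots,k-1$, and let $T:=\sum_{j=k_1}^{k-1}T_j$. By Lemmas 4 and 5,

$$E_k\le k+K+C_0T+O(1),\qquad T=O(\log\omega_k). \tag{26}$$

By (23), each of these nonfinal steps has $C_0w\ge\gamma\omega_k^{-4}$. Hence $K\le C_0\omega_k^4T/\gamma$, which proves (a).

For (b), let $k=k(\varepsilon)$, which tends to infinity, and put $S:=\sum_{j<k}\log\omega_j$. By (3), $S/k\to\infty$ and $\log\omega_k=O(k)$. Since $\sigma_{k-1}>\varepsilon$, (17) gives

$$D\ge S-O(k)=(1-o(1))S. \tag{27}$$

Thus $k=o(D)$.

Next, $\log\omega_j\ge\log\omega_k-(k-j)\log\tau$ for $j<k$. The number of terms of $S$ that exceed $\frac12\log\omega_k$ is therefore at least a fixed multiple of $\log\omega_k$. Hence $\log\omega_k=O(\sqrt S)$, and $T=O(\sqrt D)$ by (26) and (27).

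Suppose $K>0$. Multiply (23) over the iterations $k_1,\dots,k-1$ and apply the inequality of arithmetic and geometric means. This gives $(C_0T/K)^K\ge\gamma^ke^{-4S}$, that is,

$$K\log\frac{K}{C_0T}\le4S+k\log(1/\gamma)=O(D).$$

Either $K\le D^{3/4}$, or the logarithm on the left is at least $\frac14\log D-O(1)$. In both cases $K=O(D/\log D)$, and (26) gives the bound on $E_{k(\varepsilon)}$.

Finally, if $\omega_j\ge j^a$ for large $j$, then $S\ge(a-o(1))k\log k$. By (27), $k=O(D/\log D)$. $\square$

Theorem 3(a) bounds the average cost of an iteration. With the probe, the bound holds for every late iteration.

**Theorem 4.** *Suppose the hypotheses of Theorem 2 hold for ALG 2, with $\omega_k=\omega_0(k+1)^a$ and $0<a<1/5$. Then for all large $k$, iteration $k$ contains at most one trial step, which has $\alpha=1$ and is accepted. The pairs $z_k$ converge $q$-superlinearly, with ratio $O(k^{-a})$. Moreover,*

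$$W_k^{-1}\to Z(Z^TW^*Z)^{-1}Z^T, \tag{28}$$

*where $W^*$ is the Hessian of the Lagrangian at the limit pair and the columns of $Z$ are a basis of $\ker A_*^T$. The limit is zero if this space is trivial.*

*Proof.* We first show that $\Psi_k=O(k^{a-1})$. Put $U_k:=T_k+\dots+T_{k+n-1}$. By (24), there is $C_3>0$ such that, for large $k$,

$$\Psi_{k+n}\le\Psi_k-\tfrac12U_k+C_3/k. \tag{29}$$

*Case 1: $U_k\ge4C_3/k$.* Then $\Psi_{k+n}\le\Psi_k-C_3/k$.

*Case 2: $U_k<4C_3/k$.* Since $4a<1$, (23) shows that for large $k$ the iterations $j=k,\dots,k+n-1$ contain no nonfinal step. They therefore make at most $2n$ updates.

For these $j$ we have $G_k\preceq G_j\preceq(1+C/k)G_k$. By Lemmas 1(c) and 3(b), each of the updates satisfies

$$\|Ws-G_ks\|_k^*+\|y-G_ks\|_k^*\le Ck^{-1/2}\|s\|_k. \tag{30}$$

In coordinates with $G_k=I$ and $\|s\|=1$, the map $v\mapsto vv^T/v^Ts$ has an absolute Lipschitz constant on $\|v-s\|\le1/2$. By (4) and (30), each update thus changes $G_k^{-1/2}WG_k^{-1/2}$ by $O(k^{-1/2})$. Consequently (30) remains true, with a larger constant, when $W$ is replaced by $W_k$.

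The probes of these $n$ iterations run through all coordinate vectors, and $\|e_i\|_k\le C\sqrt{\omega_k}$. Hence

$$\|G_k^{-1/2}(W_k-G_k)e_i\|\le C\sqrt{\omega_k/k}\qquad(i=1,\dots,n).$$

Since $G_k^{-1/2}$ is bounded, the matrix $X:=G_k^{-1/2}W_kG_k^{-1/2}-I$ satisfies $\|X\|\le C\sqrt{\omega_k/k}\le1/2$. It follows that $\Psi_k\le n\|X\|^2=O(k^{a-1})$. By (29), there is a constant $C_4$, independent of $k$, such that $\Psi_{k+n}\le b_{k+n}$, where $b_k:=C_4k^{a-1}$.

Now fix a residue class modulo $n$. Case 1 cannot hold for all large $k$ in the class, because $\Psi_k\ge0$ and $\sum1/k$ diverges. So $\Psi_k\le b_k$ for arbitrarily large $k$ in the class.

For large $k$, this bound passes from $k$ to $k+n$. In Case 2 we have just shown this. In Case 1 it follows from $b_k-b_{k+n}=O(k^{a-2})\le C_3/k$. Applying this to each class gives $\Psi_k=O(k^{a-1})$.

By (24), $T_k\le2\Psi_k+O(1/k)=O(k^{a-1})$. Since $5a<1$, this is $o(\omega_k^{-4})$. For large $k$, (23) therefore excludes nonfinal steps, and Lemma 4 excludes rejections. The rate is (17).

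Finally, $\Psi_k\to0$ and the boundedness of $G_k^{-1}$ give $W_k^{-1}-G_k^{-1}\to0$. For fixed $p$, the vectors $v_k:=G_k^{-1}p$ have bounded norms $\|v_k\|_k$. By (9), they are bounded and $A_*^Tv_k\to0$. They also satisfy $Z^TW^*v_k=Z^Tp$. Their only possible limit point is thus $Z(Z^TW^*Z)^{-1}Z^Tp$, which proves (28). $\square$

If $A_*$ has full rank and $W^*$ is invertible, the limit in (28) equals $P(W^*)^{-1}$, where

$$P=I-(W^*)^{-1}A_*\big[A_*^T(W^*)^{-1}A_*\big]^{-1}A_*^T.$$

This is the oblique projection used in [1, 2], taken with the exact Hessian. ALG 2 recovers the product $P(W^*)^{-1}$ from gradient differences alone.

Because no rank condition is needed, the local result extends to inequality constraints by the active-set device of Wright [20]. Add constraints $g(x)\le0$ to (1), with multipliers $\mu$, and include $\mu^Tg$ in the Lagrangian. Let

$$\hat\sigma:=\|\nabla_x\mathcal L\|+\|c\|+\|\min\{\mu,-g\}\|,$$

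evaluated at a starting triple $(x_0,\lambda_0,\mu_0)$, and put $\mathcal I:=\{i:g_i(x_0)\ge-\sqrt{\hat\sigma}\}$.

**Corollary 1.** *Let $f,c,g$ be of class $C^2$, with Lipschitz second derivatives near $x^*$. Let $(x^*,\lambda^*,\mu^*)$ be a KKT triple at which the Hessian of the Lagrangian is positive on the nonzero vectors of the critical cone. Apply Algorithm 1 to the constraints $c=0$, $g_{\mathcal I}=0$, starting from $(x_0,\lambda_0,\mu_{0,\mathcal I})$.*

*If $\omega_0$ is large enough and the starting triple is close enough to the KKT triple, depending on $\omega_0$, then either the algorithm stops at $x^*$, or $x_k\to x^*$ and Theorems 2–4 apply to this equality constrained problem. Neither a constraint qualification nor strict complementarity is required.*

*Proof.* Under this second-order condition, the error bound $\|x_0-x^*\|\le C\hat\sigma$ holds for all triples near the KKT triple [21, Section 1.3]. For a close enough start, active constraints therefore satisfy $g_i(x_0)\ge-C\hat\sigma\ge-\sqrt{\hat\sigma}$, and inactive ones satisfy $g_i(x_0)<-\sqrt{\hat\sigma}$. So $\mathcal I$ is the active set at $x^*$.

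The null space of the Jacobian of $(c,g_{\mathcal I})$ at $x^*$ lies in the critical cone. Hence Assumptions L hold with the multiplier $(\lambda^*,\mu^*_{\mathcal I})$, and condition (B) of Theorem 2 is met. If the algorithm stops, (11) gives $x_k=x^*$. $\square$

## 4. An Example

The conclusion of Theorem 3(b) can fail if the penalty parameter stays bounded or if the matrix is reset. Consider ALG 1 on

$$\min\ \tfrac12x^2\quad\text{s.t. } x=0,$$

with $x_0=-1$, $\lambda_0=1$, $\varsigma=1/2$ and $\eta=\kappa=\Delta=\Lambda=1$. If $x_k=-\lambda_k\ne0$ and $\omega_k>1$, the test in Step 4 fails at $x_k$. Exact minimization of $\phi_k$ then gives

$$x_{k+1}=-\lambda_{k+1},\qquad\sigma_{k+1}=\lambda_{k+1}=\frac{\sigma_k}{1+\omega_k},$$

and the corresponding step obeys the step bound in (5).

First keep $\omega_k=\omega>1$ fixed and take $W_0=1+\omega$. Each iteration makes one exact step. So $\sigma_k=(1+\omega)^{-E_k}$, and convergence is only linear.

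Next let $\omega_k=2^{k+2}-1$, which satisfies (3), but reset $W$ to $1$ in Step 2. The Armijo test holds exactly when $\alpha(1+\omega_k)\le2(1-\beta)$. The accepted value is therefore $\alpha=2^{-(k+2)}$, and this step is exact. Iteration $k$ reduces the residual by the factor $2^{k+2}$ but uses $k+3$ trial steps. For large $k$ all of these obey the step bound, so each needs an evaluation. Thus $\sigma_k\ge2^{-E_k}$. The outer iterates converge superlinearly, yet the rate per evaluation is only linear.

## 5. Conclusions

Secant methods for equality constraints can converge superlinearly without projections, factorizations or inner linear solvers. Under the hypotheses of Theorem 2, the safeguarded method of multipliers with a retained BFGS matrix is superlinearly convergent in the total number of evaluations. With one extra gradient and a slowly growing penalty parameter, it is $q$-superlinearly convergent at an eventually fixed cost per iteration. Neither boundedness of the matrices nor the Dennis–Moré condition is assumed, and the local results need no constraint qualification.

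The counts are asymptotic, and their constants depend on the run. We have not bounded the length of the global phase or tested the algorithms numerically. The $q$-rate concerns the pair $(x_k,\lambda_k)$; for $x_k$ alone it gives an $r$-superlinear rate.
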